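\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{plain}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\newcommand{\F}{\widehat{\mathcal F}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{A Short Proof for Persistence-based Modes Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, elementary proof of Henneuse's theorem that the $H_0$-persistence diagram of a thickened histogram recovers the number, the locations and the heights of the modes of a piecewise H\"older density. The estimator, the rates and the separation threshold are unchanged. A counting argument replaces the interleaving of persistence modules, the deformation retractions and the stability theorem. We obtain a deviation bound with a sharp exponent. We also show that the probability bound originally stated needs two corrections, both concerning large deviations.
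\end{abstract}

\section{Introduction}

An estimator of the modes of a density has two tasks. It must find every true mode, and it must discard the local maxima created by sampling noise. A common strategy is to follow the connected components of estimated superlevel sets and to keep those that remain separate over a long range of levels. This is the principle of cluster tree pruning \citep{KvL11} and of persistence-based clustering \citep{CGOS13}. With nearest neighbor estimators, it gives rates for modes \citep{DK14} and for modal sets \citep{JK17}; see \citet{ST26} for a recent variant. These rates require the density to be continuous, at least near its modes.

\citet{Hen24} treats densities that may jump, even at a mode, along sets of positive $\mu$-reach. The main result there, Theorem~4.2, says that a thickened histogram of step $h\asymp(\log n/n)^{1/(d+2\alpha)}$ finds the exact number of modes, their locations up to $O(h)$ and their heights up to $O(h^\alpha)$, once their separation $h_0$ is a large multiple of $h$.

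The original proof, which is the only one we know, first estimates the whole persistence diagram of the density. It uses the deformation retractions of \citet{Kim20} to join nearby components of the true superlevel sets. From this it derives tameness and an interleaving of the true and empirical persistence modules, and applies the algebraic stability theorem \citep{CCGGO09}. Three further lemmas then recover the locations, which the diagram does not record.

\subsection*{Contribution}

We prove the theorem without studying the connectivity of the true superlevel sets. The thickened histogram is a function $g$, and it satisfies $g\ge f-\eps$ for a small $\eps$. The proof rests on two observations.
\begin{itemize}
\item Maximize the \emph{true} density $f$ over the \emph{estimated} component that surrounds a retained peak of $g$. Since $g\ge f-\eps$, every point where $f$ is larger lies in another component, so the maximizer is a mode. Hence there are at most as many retained peaks as modes.
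\item Around each mode there is a sphere on which $g$ is low. The highest peak connected to the mode inside this sphere is retained, and it is close to the mode in location and in height.
\end{itemize}
The $\mu$-reach serves only to fit a ball inside a single piece, which we do by a direct argument. Beyond elementary topology and convexity, we use only Bernstein's inequality.

Corollary~\ref{cor} gives the result in its original form, with two corrections to the probability bound. For $\alpha<1$, the exponent $A^2$ attached to a location error $Ah$ becomes $\min(A^2,A^{2\alpha}\log n)$. In addition, $h_0$ is capped at the diameter of the domain. Proposition~\ref{prop:sharp} shows that the statement is false if either correction is omitted.

Several ingredients come from earlier work. The model and the estimator are those of \citet{Hen24}, and our Lemmas~\ref{lem:lower} and~\ref{lem:noise} reprove versions of Lemma~5.1, the first inclusion of Lemma~5.2, and Lemma~5.8 of that paper. Our Lemma~\ref{lem:ball} is essentially Lemma~3.1 of \citet{CCLT07}. We derive it from the ascent property of the generalized gradient \citep{Lie04} by the penalization of \citet{Eke74}, as is usual for error bounds \citep{AC04}. The second observation is the separation argument of \citet{CD10}, \citet{KvL11}, \citet{DK14} and \citet{JK17}. The first adapts the familiar fact that each component of a superlevel set of a smooth density contains a mode \citep[e.g.][Lemma~2.4]{AQ22}. The simplification comes from applying it to estimated components, where it needs only upper semicontinuity and a one-sided bound.

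Sections~\ref{sec:back} and~\ref{sec:frame} fix definitions and assumptions. The results are stated in Section~\ref{sec:res} and proved in Section~\ref{sec:proofs}. The counterexample, on which nothing else depends, is in Appendix~\ref{app}.

\section{Background}\label{sec:back}

We write $Q=[0,1]^d$ and $|\cdot|$ for the Euclidean norm. Closures and boundaries are taken in $\mathbb R^d$.

\subsection{Generalized gradient and $\mu$-reach}

Let $K\subset\mathbb R^d$ be compact and let $d_K$ be the distance to $K$. For $y\notin K$, let $\Gamma_K(y)$ be the set of points of $K$ nearest to $y$, and let $\Theta_K(y)$ be the center of the smallest ball containing $\Gamma_K(y)$. The \textbf{generalized gradient} is $\nabla_K(y)=(y-\Theta_K(y))/d_K(y)$. By the definition of the \textbf{$\mu$-reach} \citep{CCL09}, the inequality $\operatorname{reach}_\mu(K)\ge s$ means that
\[
|\nabla_K(y)|\ge\mu\qquad\text{whenever }0<d_K(y)<s .
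\]

\subsection{$H_0$-persistence of a finite family of cubes}\label{sec:pers}

Consider finitely many closed cubes, each with a real weight. Let $g(x)$ be the largest weight of a cube containing $x$, or $-\infty$ if there is none. For real $\lambda$, the set $\{g\ge\lambda\}$ is a finite union of cubes. It therefore has finitely many components, all compact.

A \textbf{peak} of \textbf{height} $b$ is a component of $\{g\ge b\}$ on which $g=b$, that is, a component born at level $b$. Order the peaks by decreasing height, breaking ties arbitrarily, and call the earlier ones \textbf{older}. A peak dies at the largest level $\lambda$ at which it shares a component of $\{g\ge\lambda\}$ with an older peak. Its \textbf{lifetime} is $b-\lambda$, and the oldest peak has infinite lifetime. The pairs $(b,\lambda)$ form the $H_0$-persistence diagram. We use two facts.
\begin{itemize}
\item[\textbf{P1.}] A peak of height $b$ has lifetime greater than $\tau>0$ if and only if it is the oldest peak in its component of $\{g\ge b-\tau\}$.
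\item[\textbf{P2.}] Every component $U$ of $\{g\ge\lambda\}$ contains a peak, and the oldest one has height $\max_U g$.
\end{itemize}
The first restates the definition. For the second, let $b=\max_Ug$. The component of $\{g\ge b\}$ through a maximizer lies in $U$, so it is a peak.

\section{Framework}\label{sec:frame}

We observe $n\ge2$ independent points $X_1,\dots,X_n$ with density $f$ on $Q$. A \textbf{mode} is a point $z\in Q$ such that $f(w)\le f(z)$ for all $w\in Q$ near $z$. Fix $\alpha,\mu\in(0,1]$, $0<C<L$ and $R_\mu,h_0>0$. The class $S_d(L,\alpha,\mu,R_\mu,C,h_0)$ of \citet{Hen24} is defined by four assumptions.
\begin{itemize}
\item \textbf{A1.} There are disjoint open sets $M_1,\dots,M_l\subset Q$, whose closures cover $Q$, such that $|f(x)-f(y)|\le L|x-y|^\alpha$ whenever $x$ and $y$ lie in the same $M_j$.
\item \textbf{A2.} For each $x\in Q$, $f(x)$ is the upper limit of $f(y)$ as $y\to x$ within $\bigcup_jM_j$.
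\item \textbf{A3.} Every union of some of the boundaries $\partial M_j$ has $\mu$-reach at least $R_\mu$.
\item \textbf{A4.} If $z$ is a mode, $y\in Q$ and $|y-z|<h_0$, then $f(y)\le f(z)-C|y-z|^\alpha$.
\end{itemize}
As in Appendix~E of \citet{Hen24}, the boundary $\partial M_j$ includes its part on $\partial Q$. Otherwise a mode could hide in an arbitrarily short piece $[0,t)$ of $[0,1]$. Replacing $M_j$ by $M_j\cap(0,1)^d$, we may take the pieces to be open in $\mathbb R^d$.

By \textbf{A4}, distinct modes are at least $h_0$ apart, so there are finitely many. We call them $x_1,\dots,x_k$ and set
\[
m_i=f(x_i),\qquad \delta=Ch_0^\alpha,\qquad h_1=\min(h_0,\sqrt d).
\]
Thus $h_1=h_0$ unless $h_0$ exceeds the diameter of $Q$.

\section{Procedure description and results}\label{sec:res}

\subsection{The estimator}

Let $1/h$ be a positive integer, and divide $Q$ into closed cubic cells $H$ of side $h$. Put $p=\lceil\sqrt d/\mu\rceil$, and let $H^+\subset\mathbb R^d$ be the cube of points within sup-norm distance $ph$ of $H$. Define
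\[
\hat f_H=\frac{\#\{j:X_j\in H\}}{nh^d},\qquad
g(x)=\max\{\hat f_H: x\in H^+\},\qquad
\F_\lambda=\{g\ge\lambda\}=\bigcup_{\hat f_H\ge\lambda}H^+ .
\]
We are in the setting of Section~\ref{sec:pers}. Call a peak \textbf{retained} if its lifetime exceeds $\delta/2$. The procedure of \citet{Hen24} returns the number $\hat k$ of retained peaks, their heights $\hat m_i$, and an arbitrary point $\hat x_i$ of each.

\medskip\noindent\textbf{Calibration.} We assume that, for some constant $a>0$,
\begin{equation}\label{eq:cal}
nh^{d+2\alpha}\ge a\log n .
\end{equation}
This covers $h\asymp(\log n/n)^{1/(d+2\alpha)}$. The constants below depend only on $d,L,\alpha,\mu,R_\mu,C$ and $a$.

\subsection{Multiple modes estimation}

\begin{thrm}\label{thm}
There are constants $u_0\ge1$ and $c>0$ with the following property. Let $f\in S_d(L,\alpha,\mu,R_\mu,C,h_0)$, assume \eqref{eq:cal}, and let $u_0\le u\le(h_1/h)^\alpha$. With probability at least $1-n^{-cu^2}$, we have $\hat k=k$ and, after relabeling the retained peaks,
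\[
|\hat x_i-x_i|\le u^{1/\alpha}h\quad\text{and}\quad|\hat m_i-m_i|\le uh^\alpha\qquad(1\le i\le k).
\]
\end{thrm}

In the parametrization of \citet[Theorem~4.2]{Hen24}, this reads as follows.

\begin{crllr}\label{cor}
There are constants $c_0,c_1>0$ such that, under \eqref{eq:cal}, the following hold for all $f\in S_d(L,\alpha,\mu,R_\mu,C,h_0)$ and all $A\ge0$.
\begin{itemize}
\item[(i)] With probability at least
\[
1-c_0\exp\bigl(-c_1\min(A^2,A^{2\alpha}\log n)\bigr)-c_0\exp\bigl(-c_1(h_1/h)^{2\alpha}\bigr),
\]
we have $\hat k=k$ and, after relabeling, $|\hat x_i-x_i|\le Ah$ and $|\hat m_i-m_i|\le Ah^\alpha$ for all $i$.
\item[(ii)] The same holds with $A^2$ in place of the minimum, if the location bound $Ah$ is replaced by $A^{1/\alpha}h$.
\end{itemize}
\end{crllr}

Suppose $h_0\le\sqrt d$. Since $\|\cdot\|_\infty\le|\cdot|$, the corollary contains the original statement for all $A$ when $\alpha=1$. When $\alpha<1$, part (ii) gives the original claims on the number and the heights for all $A$. Part (i) gives the whole original statement for $A^{2-2\alpha}\le\log n$, hence for each fixed $A$ once $n$ is large. The original hypothesis $h_0\ge2(\sqrt d+p)h$ is not needed.

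The statement printed in \citet{Hen24} is (i), in sup-norm, with $A^2$ in place of the minimum and $h_0$ in place of $h_1$. Neither replacement is possible.

\begin{prpstn}\label{prop:sharp}
Let $d\ge1$, $\alpha\in(0,1]$ and $h\asymp(\log n/n)^{1/(d+2\alpha)}$. There are parameters $L,\mu,R_\mu,C$ and a unimodal density $f$, lying in $S_d(L,\alpha,\mu,R_\mu,C,h_0)$ for every $h_0$, with the following properties.
\begin{itemize}
\item[(a)] There is $c'>0$ such that, if $A=A_n\to\infty$ and $Ah\to0$, then for large $n$
\[
\mathbb P\bigl(\hat k\ne1\text{ or }\|\hat x_1-x_1\|_\infty>Ah\bigr)\ge n^{-c'A^{2\alpha}} .
\]
For $\alpha<1$, the minimum in Corollary~\ref{cor}(i) therefore cannot be replaced by $A^2$.
\item[(b)] In Corollary~\ref{cor}, $h_1$ cannot be replaced by $h_0$.
\end{itemize}
\end{prpstn}

Part (a) also shows that the exponent $u^2\log n$ in Theorem~\ref{thm} is sharp for this estimator. In the original proof, the discrepancy in (a) arises at the event $E_3$. That event constrains a noise variable at a level of order $A^\alpha$, but it is given the probability corresponding to level $A$.

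\section{Proofs of main results}\label{sec:proofs}

Let $\bar f_H=h^{-d}\int_Hf$ be the mean of $f$ on a cell, and set
\[
\eta=\max_H|\hat f_H-\bar f_H|,\qquad r=\sqrt d\,(p+1)h,\qquad \eps=\eta+Lr^\alpha .
\]
Every point of $H^+$ is within distance $r$ of every point of $H$.

\subsection{Ingredient 1: a one-sided bound}

\begin{lmm}\label{lem:ball}
Let $M\subset\mathbb R^d$ be bounded and open, with $\operatorname{reach}_\mu(\partial M)\ge s>0$. Every $x\in\overline M$ is within distance $s/\mu$ of the center of a closed ball of radius $s$ contained in $\overline M$.
\end{lmm}

\begin{proof}
Let $K=\partial M$. We first check that if $0<\rho=d_K(y)<s$, then some unit vector $v$ satisfies
\begin{equation}\label{eq:ascent}
d_K(y+tv)\ge\rho+\mu t-o(t)\qquad(t\downarrow0).
\end{equation}
Write $\theta=\Theta_K(y)$, $w=y-\theta$ and $v=w/|w|$, noting that $|w|\ge\mu\rho$. For $q\in\Gamma_K(y)$ we have $|q-\theta|^2=\rho^2+|w|^2-2\langle y-q,w\rangle$. So the points of $\Gamma_K(y)$ farthest from $\theta$ are those that minimize the affine function $q\mapsto\langle y-q,v\rangle$. As the center of the smallest enclosing ball, $\theta$ is a convex combination of these points. The minimum therefore equals $\langle y-\theta,v\rangle=|w|\ge\mu\rho$. Now pick $q_t\in\Gamma_K(y+tv)$. All limit points of $q_t$ as $t\downarrow0$ lie in $\Gamma_K(y)$, so
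\[
d_K(y+tv)^2\ge|y-q_t|^2+2t\langle y-q_t,v\rangle\ge\rho^2+2t\mu\rho-o(t),
\]
which is \eqref{eq:ascent}.

Next let $x\in M$ and $0<\nu<\mu$, and let $y$ maximize
\[
\varphi(y)=\min(d_K(y),s)-\nu|y-x|
\]
over $\overline M$. From $\varphi(y)\ge\varphi(x)>0$ we get $y\in M$ and $|y-x|<s/\nu$. If $d_K(y)<s$, then \eqref{eq:ascent} gives $\varphi(y+tv)>\varphi(y)$ for small $t>0$, which is impossible. So $y$ lies in the compact set $D=\overline M\cap\{d_K\ge s\}$. Letting $\nu\uparrow\mu$ gives $d_D\le s/\mu$ on $M$, and hence on $\overline M$. Finally, an open ball of radius $s$ centered in $D$ meets $M$ and misses $\partial M$, so it lies in $M$.
\end{proof}

\begin{lmm}\label{lem:lower}
Under \textbf{A1}--\textbf{A3}, $f$ is upper semicontinuous and bounded by $\kappa=1/V+Ld^{\alpha/2}$, where $V$ is the volume of a ball of radius $R_\mu$. If $\sqrt d\,h\le R_\mu$, then
\begin{equation}\label{eq:lower}
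g\ge f-\eps\quad\text{on }Q .
\end{equation}
\end{lmm}

\begin{proof}
By \textbf{A1}, $f|_{M_j}$ extends to an $(L,\alpha)$-H\"older function $f_j$ on $\overline{M_j}$. By \textbf{A2}, $f(x)=\max\{f_j(x):x\in\overline{M_j}\}$. Thus $\{f\ge\lambda\}=\bigcup_j\{f_j\ge\lambda\}$ is closed. Moreover, each $x\in Q$ lies in some $\overline{M_j}$ such that
\begin{equation}\label{eq:piece}
f(y)\ge f(x)-L|x-y|^\alpha\qquad\text{for all }y\in\overline{M_j}.
\end{equation}
Apply Lemma~\ref{lem:ball} to $M_j$ with $s=R_\mu$. Integrating \eqref{eq:piece} over the ball gives $1\ge V(f(x)-Ld^{\alpha/2})$, that is, $f(x)\le\kappa$.

Apply it again with $s=\sqrt d\,h$, and let $H$ be a cell containing the center of the ball. Then $H\subset\overline{M_j}$, and $x\in H^+$ because $s/\mu\le ph$. By \eqref{eq:piece}, $g(x)\ge\hat f_H\ge\bar f_H-\eta\ge f(x)-Lr^\alpha-\eta$.
\end{proof}

\subsection{Ingredient 2: matching peaks and modes}

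\begin{lmm}\label{lem:match}
Let $f$ be upper semicontinuous and satisfy \textbf{A4} and \eqref{eq:lower}. If $\eps<\delta/8$, then $\hat k=k$ and, after relabeling,
\[
C|\hat x_i-x_i|^\alpha\le2\eps\quad\text{and}\quad|\hat m_i-m_i|\le\eps\qquad(1\le i\le k).
\]
\end{lmm}

\begin{proof}
\emph{There are at most $k$ retained peaks.} For a retained peak $P$ of height $b$, let $U(P)$ be its component in $\F_{b-\delta/2}$. These sets are pairwise disjoint. Indeed, if $P$ is older than $P'$ and $U(P)$ meets $U(P')$, then $P\subset U(P)\subset U(P')$, contrary to \textbf{P1}. It suffices to find a mode in each $U(P)$.

The peak $P$ contains a cell $H$ with $\hat f_H=b$. Let $z$ maximize $f$ on the compact set $U(P)\cap Q$, so that $f(z)\ge\bar f_H\ge b-\eps$. Suppose $w\in Q$ and $f(w)>f(z)$. Then $w\notin U(P)$, while \eqref{eq:lower} gives $g(w)>b-2\eps>b-\delta/2$. So $w$ lies in another component of $\F_{b-\delta/2}$. The union of the other components is a closed set that misses $z$. Hence $z$ is a mode.

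\smallskip
\emph{Each mode has its own retained peak.} Let $B_i=\{x\in\mathbb R^d:C|x-x_i|^\alpha\le3\delta/4\}$. We claim that
\begin{equation}\label{eq:upper}
g(x)\le m_i+\eps-C|x-x_i|^\alpha\qquad\text{for }x\in B_i .
\end{equation}
Let $H$ be any cell with $x\in H^+$, and let $y\in H$. By subadditivity of $t\mapsto t^\alpha$, the numbers $C|y-x_i|^\alpha$ and $C|x-x_i|^\alpha$ differ by at most $Cr^\alpha\le Lr^\alpha<\delta/8$. In particular $|y-x_i|<h_0$, and \textbf{A4} gives $f(y)\le m_i+Lr^\alpha-C|x-x_i|^\alpha$. Averaging over $y\in H$ and adding $\eta$ proves \eqref{eq:upper}.

By \eqref{eq:lower}, $g(x_i)\ge m_i-\eps$. Let $U_i$ be the component of $\F_{m_i-\eps-\delta/2}$ containing $x_i$. On $\partial B_i$, \eqref{eq:upper} gives $g\le m_i+\eps-3\delta/4<m_i-\eps-\delta/2$, so $U_i\subset B_i$. Let $P_i$ be the oldest peak in $U_i$, and $b_i$ its height. By \textbf{P2} and \eqref{eq:upper}, every $x\in P_i$ satisfies
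\[
m_i-\eps\le g(x_i)\le b_i=g(x)\le m_i+\eps-C|x-x_i|^\alpha .
\]
Hence $|b_i-m_i|\le\eps$ and $C|x-x_i|^\alpha\le2\eps$. Since $b_i\ge m_i-\eps$, the component of $P_i$ in $\F_{b_i-\delta/2}$ lies in $U_i$, so $P_i$ is retained by \textbf{P1}.

If $P_i=P_j$, then $C|x_i-x_j|^\alpha\le4\eps<\delta$, so $|x_i-x_j|<h_0$ and $i=j$. Thus $P_1,\dots,P_k$ are distinct, and by the first part they are all the retained peaks.
\end{proof}

\subsection{Ingredient 3: concentration of $\eta$}

\begin{lmm}\label{lem:noise}
For any density $f\le\kappa$ on $Q$ and any $0<t\le\kappa$,
\[
\mathbb P(\eta\ge t)\le2h^{-d}\exp\bigl(-nh^dt^2/(3\kappa)\bigr).
\]
\end{lmm}

\begin{proof}
For a binomial variable $S$ and $s>0$, Bernstein's inequality \citep[Chapter~2]{BLM13} states that $\mathbb P(|S-\mathbb ES|\ge s)\le2\exp(-s^2/(2\mathbb ES+2s/3))$. Apply it to $S=nh^d\hat f_H$, with $\mathbb ES\le nh^d\kappa$ and $s=nh^dt$, and sum over the $h^{-d}$ cells.
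\end{proof}

\subsection{Assembling the ingredients}

\begin{proof}[Proof of Theorem~\ref{thm}]
Take $\kappa$ from Lemma~\ref{lem:lower}, and put $\gamma=\min(1,C)/16$ and $c=a\gamma^2/(6\kappa)$. Choose $u_0\ge1$ so large that
\[
u_0\ge(d/R_\mu)^\alpha,\qquad
n^{cu_0^2}\ge\frac{2n}{a\log2}\ \text{ for all }n\ge2,\qquad
\gamma u_0\ge L\bigl(\sqrt d\,(p+1)\bigr)^\alpha .
\]
The first condition and $u_0\le(\sqrt d/h)^\alpha$ give $\sqrt d\,h\le R_\mu$, so \eqref{eq:lower} holds.

Let $t=\gamma uh^\alpha$. Then $t\le Ch_1^\alpha/16\le\min(\kappa,\delta/16)$. By \eqref{eq:cal}, $h^{-d}\le n/(a\log2)$. Lemma~\ref{lem:noise}, \eqref{eq:cal} and the second condition now give
\[
\mathbb P(\eta\ge t)\le2h^{-d}n^{-2cu^2}\le n^{-cu^2}.
\]
The third condition gives $Lr^\alpha\le t$. On the event $\{\eta<t\}$ we thus have $\eps<2t\le\delta/8$, and Lemma~\ref{lem:match} applies. It yields $\hat k=k$, $|\hat m_i-m_i|\le2t\le uh^\alpha$ and $|\hat x_i-x_i|^\alpha\le4t/C\le uh^\alpha$.
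\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $c_1=c\log2$ and $c_0=\exp(c_1u_0^{2/\alpha})$. If $A^\alpha<u_0$ or $(h_1/h)^\alpha<u_0$, the stated lower bounds are negative. Otherwise $A\ge A^\alpha\ge u_0$. Apply Theorem~\ref{thm} with $u=\min(A^\alpha,(h_1/h)^\alpha)$ for (i), and with $u=\min(A,(h_1/h)^\alpha)$ for (ii).
\end{proof}

\section{Discussion}

Assumptions \textbf{A1}--\textbf{A3} enter only through Lemma~\ref{lem:lower}, and \textbf{A3} is needed only for one boundary at a time. The theorem therefore holds for any bounded upper semicontinuous density that satisfies \textbf{A4} and for which each $x\in Q$ lies in some $H^+$ with $\bar f_H\ge f(x)-Lr^\alpha$. The constants then depend on the bound for $f$. For a density that is $(L,\alpha)$-H\"older on all of $Q$, a cell containing $x$ will do, whatever the value of $\mu$.

The estimation of the full diagram in bottleneck distance and the minimax lower bounds are separate results of \citet{Hen24}. We neither use nor reprove them.

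\appendix
\section{Proof of Proposition~\ref{prop:sharp}}\label{app}

Let $C=1/(2d^{\alpha/2})$ and $f(x)=m-C|x|^\alpha$, with $m$ chosen so that $\int_Qf=1$. The oscillation of $f$ is $1/2$, so $1/2\le f\le3/2$. Its only mode is $x_1=0$, and \textbf{A4} holds for every $h_0$. Assumptions \textbf{A1}--\textbf{A3} hold with the single piece $(0,1)^d$, $L=1$, $\mu=1/\sqrt d$ and $R_\mu=1/2$. Indeed, a point outside $Q$ has a unique nearest point on $\partial Q$. An interior point at distance less than $1/2$ from $\partial Q$ has $j\le d$ nearest points, in mutually orthogonal directions, so its generalized gradient has norm $1/\sqrt j$.

\begin{proof}[Proof of (a)]
Let $n$ be large, $t=(Ah)^\alpha$, $N=\lfloor A\rfloor+p+1$ and $H=[Nh,(N+1)h]\times[0,h]^{d-1}$. Every point of $H^+$ has sup-norm greater than $Ah$. Let $E$ be the event that $H$ contains strictly more observations than any other cell. On $E$ the oldest peak is $H^+$, and it is retained. So $E$ implies that $\hat k\ne1$ or $\|\hat x_1-x_1\|_\infty>Ah$.

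We bound $\mathbb P_f(E)$ from below by a change of measure to the density
\[
\tilde f=(1-3th^d)f+3t\,\mathbf 1_H ,
\]
which is at most $2$ because $t\to0$. Since $H\subset[0,2Ah]^d$, we have $f\ge m-t$ on $H$, while $f\le m$ everywhere. The mean of $\tilde f$ on $H$ thus exceeds its mean on any other cell by at least $2t$. As $nh^dt^2\asymp A^{2\alpha}\log n$ and $A\to\infty$, Lemma~\ref{lem:noise} with $\kappa=2$ gives $\mathbb P_{\tilde f}(E)\ge1/2$. Moreover,
\[
\int_Q\frac{\tilde f^2}{f}=1-9t^2h^{2d}+9t^2\int_H\frac1f\le1+18t^2h^d .
\]
By the Cauchy--Schwarz inequality, $1/4\le\mathbb P_{\tilde f}(E)^2\le\mathbb P_f(E)\exp(18nh^dt^2)$. Hence $\mathbb P_f(E)\ge n^{-c'A^{2\alpha}}$.

Now let $\alpha<1$, $h_0=1$ and $A=(\log n)^{1/(1-\alpha)}$. The lower bound becomes $\exp(-c'A^2/\log n)$. Since $A^2=o(h^{-2\alpha})$, it eventually exceeds $c_0\exp(-c_1A^2)+c_0\exp(-c_1h^{-2\alpha})$, whatever the constants $c_0,c_1>0$.
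\end{proof}

\begin{proof}[Proof of (b)]
With probability at least $(h^d/2)^n=\exp(-O(n\log n))$, all observations fall in one cell. The oldest peak then has height $h^{-d}$. For large $n$ and every $h_0$, the conclusion of Corollary~\ref{cor} fails on this event with $A=h^{-d-\alpha}/2$. If $h_1$ could be replaced by $h_0$, letting $h_0\to\infty$ in (ii) would bound the probability of this event by $c_0\exp(-c_1A^2)$. This is impossible, because $A^2\asymp(n/\log n)^{(2d+2\alpha)/(d+2\alpha)}$ grows faster than $n\log n$.
\end{proof}

\end{document}
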